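# The Exact Gain from an Exchangeable Pair in the Analysis of a Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a statistic of a finite, irreducible, reversible Markov chain can be estimated by its histogram, or through the ratio identity for exchangeable pairs (transition matrix Monte Carlo). We show that the ratio estimator, suitably reconciled around cycles, never has larger asymptotic variance than the histogram of the same run. The saving is computed exactly. Nearly all the variance of a smooth observable is removed when Stein's error terms for normal approximation are small and the spectral gap is comparable to the regression constant.

The method fails at the critical point of the planar Ising model. For the moments and distribution function of the magnetization on an $L\times L$ torus, with heat-bath updates, the fraction of variance saved is $O(L^{-1/4})$. With independent samples, the same ratio estimator is worse than the histogram by a factor of at least $cL^{7/4}$.

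## 1 Introduction

Let $X$ be a random element of a large finite set $\mathcal X$, and suppose that the distribution $p$ of a statistic $W=\omega(X)$ is wanted. The usual procedure is to run a reversible Markov chain and draw the histogram of $W$. Stein, Diaconis, Holmes and Reinert [19] proposed to use more of the output. One step of the chain gives an exchangeable pair $(W,W')$, for which

$$\frac{p(w')}{p(w)}=\frac{p(w'\mid w)}{p(w\mid w')}.$$

The right side can be estimated by averaging transition probabilities along the run. Physicists know this as transition matrix Monte Carlo [11, 20, 21].

The evidence in [19] is numerical, and it is mixed. Some Poisson-binomial experiments show large gains and others show none. The gains reported for the Ising model are modest. It is also left open how best to combine ratios that disagree around a cycle. This paper addresses three questions: whether the method always helps, how the ratios should be combined, and what decides the size of the gain.

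Section 2 answers the first two. We take the stationary vector of the estimated transition matrix. For every irreducible reversible chain, every statistic and every function of that statistic, the asymptotic variances then satisfy

$$v_{\rm histogram}=v_{\rm ratio}+v_{\rm projected}+\mathbf E r^2 .$$

Here $v_{\rm projected}$ is the variance that the histogram would have if $W$ were itself a Markov chain, and $r$ is an explicit residual. Two natural variations lose this guarantee. Counting observed transitions gains nothing, and unweighted least squares can be worse than the histogram by any factor.

Section 3 bounds $v_{\rm ratio}$ by the square of the error terms in Stein's method, divided by the spectral gap. Poisson-binomial trials, random permutations and high temperature Ising models of large degree are worked through.

Section 4 treats the magnetization of the critical Ising model on an $L\times L$ torus. With time counted in single-site updates, the projected chain has relaxation time of exact order $L^{15/4}$. Polynomial, Lipschitz and threshold functions of the scaled magnetization have integrated autocorrelation time at least $cL^4$. So the method removes a vanishing fraction of their variance. It is noted in [19] that a faster sampler may be combined with the single-site pair. For the magnetization, we show that this loses a power of $L$ even when the samples are independent.

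All variances are per step, in the limit of a long run on a fixed system. We do not count the cost of computing transition probabilities. We do not treat the Ising energy, or the scheme of [19] that eliminates holding.

Control variates of the form $\mathbf E^X(h(X')-h(X))$ are studied by Andradóttir, Heyman and Ott [1] and by Dellaportas and Kontoyiannis [7], who estimate the best linear combination of a given family. Closest to Section 2 are Mijatović and Vogrinc [18], who obtain $h$ from a chain on a partition of the state space, and Brosse *et al.* [3], who choose $h$ by a Dirichlet form criterion. We show that the ratio estimator performs such a projection automatically. One-step conditioning always helps a reversible chain (McKeague and Wefelmeyer [17]), but other plausible uses of known transition probabilities can hurt (Delmas and Jourdain [8]).

For the critical Ising model, Masaoka, Soejima and Watanabe [16] proved that the dynamical exponent defined by the spectral gap is at least 2. We need a bound for specified observables. Its proof adapts a polynomial filter of Gosset and Huang [12] and the proof of the detectability lemma by Anshu, Arad and Vidick [2]. Our estimates for the law of the magnetization build on arguments of Camia, Garban and Newman [4, 5].

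## 2 The ratio estimator

We first fix notation and prove the variance identity. Two variations are then examined.

### 2.1 Definitions

Let $K$ be an irreducible stochastic matrix on $\mathcal X$, reversible with respect to $\pi$. Let $(X,X')$ have law $\pi(x)K(x,x')$. Norms and inner products are those of $L^2(\pi)$. Put

$$A=I-K,\qquad \mathcal E(h)=\langle h,Ah\rangle=\tfrac12\mathbf E\big(h(X')-h(X)\big)^2,$$

and let $\gamma$ be the smallest positive eigenvalue of $A$. For $h$ of mean zero,

$$\|h\|_{-1}^2:=\langle h,A^{-1}h\rangle=\sup_{u\text{ nonconstant}}\frac{\langle h,u\rangle^2}{\mathcal E(u)}\le\frac{\|h\|^2}{\gamma}. \tag{1}$$

If $X_1,X_2,\dots$ is a run of $K$ from any starting point, then $N^{-1/2}\sum_{i\le N}h(X_i)$ is asymptotically normal with variance

$$v(h)=2\|h\|_{-1}^2-\|h\|^2. \tag{2}$$

If $K$ has no negative eigenvalues, then $v(h)\ge\|h\|_{-1}^2\ge\|h\|^2$.

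Let $\omega$ map $\mathcal X$ onto $\mathcal W$, and put $W=\omega(X)$ and $W'=\omega(X')$. Functions on $\mathcal W$ are also regarded as functions on $\mathcal X$. The *projected chain* is

$$P(w,w')=\mathbf P(W'=w'\mid W=w).$$

It is irreducible and reversible with respect to $p$. For $h$ on $\mathcal W$ we have $\mathbf E^W Ah=(I-P)h$, so $\mathcal E(h)$ is also the Dirichlet form of $P$.

Write $W_i=\omega(X_i)$, and let $N_w$ be the number of $i\le N$ with $W_i=w$. Following [19, (10)], put

$$\hat P(w,w')=\frac1{N_w}\sum_{i\le N:\,W_i=w}K\big(X_i,\omega^{-1}(w')\big). \tag{3}$$

Almost surely, for large $N$ this matrix has the same positive entries as $P$. The *ratio estimator* $\hat p$ is its stationary vector.

If the graph of $(W,W')$ is a tree, then $\hat P$ is reversible and $\hat p$ is exactly the estimator of [19]. In general, $\ell=\log\hat p$ minimizes the sum over edges

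$$\sum_{\{w,w'\}}c(w,w')\Big(\ell(w')-\ell(w)-\log\frac{\hat P(w,w')}{\hat P(w',w)}\Big)^2,$$

where $c(w,w')$ is the fixed weight given by the logarithmic mean of $\hat p(w)\hat P(w,w')$ and $\hat p(w')\hat P(w',w)$. Indeed, at $\ell=\log\hat p$ the normal equations read $\hat p\hat P=\hat p$. Thus each ratio is weighted by the traffic on its edge.

### 2.2 The variance identity

Fix a function $f$ on $\mathcal W$. Constants do not affect variances, so assume $\mathbf Ef(W)=0$. Let $g$ solve $(I-P)g=f$, and put

$$r=f-Ag=f(W)+\mathbf E^X\big(g(W')-g(W)\big). \tag{4}$$

Then $\mathbf E^Wr=0$.

**Proposition 1** *Let $X_1,X_2,\dots$ be any irreducible Markov chain with stationary distribution $\pi$, not necessarily $K$. Then*

$$\sum_w\hat p(w)f(w)=\frac1N\sum_{i\le N}r(X_i)+o_P(N^{-1/2}).$$

**Proof.** By (3), the average of $r(X_i)$ over the visits to $w$ is $f(w)-((I-\hat P)g)(w)$. Multiply by $\hat p(w)$ and sum. Since $\hat p\hat P=\hat p$,

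$$\sum_w\hat p(w)f(w)=\sum_w\frac{\hat p(w)}{N_w/N}\cdot\frac1N\sum_{i\le N}r(X_i)1\{W_i=w\}.$$

The ergodic theorem gives $\hat P\to P$, so each first factor tends to one. Each second factor is $O_P(N^{-1/2})$, because $r\,1\{W=w\}$ has mean zero. ∎

Let $v_H(f)=v(f)$ be the asymptotic variance of the histogram estimate of $\mathbf Ef(W)$. Let $v_P(f)$ be the corresponding variance for a run of $P$.

**Theorem 1** *For a run of $K$, the ratio estimate of $\mathbf Ef(W)$ is asymptotically normal. Its asymptotic variance is $v_R(f)=v(r)$, and*

$$v_H(f)=v_R(f)+v_P(f)+\|r\|^2. \tag{5}$$

*In particular, $v_R(f)\le v_H(f)$ for every $f$.*

**Remark.** The ratio estimator removes the error that a Markov model of $W$ would predict. It works well when that model accounts for most of the autocorrelation of $W$.

**Proof of Theorem 1**

The first assertions follow from Proposition 1. For any $h$ on $\mathcal W$ we have $\langle r,h\rangle=0$, that is, $\langle f,h\rangle=\langle Ag,h\rangle$. Since $A$ is self-adjoint,

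$$\begin{aligned}\|f-Ah\|_{-1}^2&=\|f\|_{-1}^2-2\langle f,h\rangle+\mathcal E(h)\\&=\|f\|_{-1}^2-\mathcal E(g)+\mathcal E(h-g).\end{aligned} \tag{6}$$

Taking $h=g$ and using (2),

$$v(r)=2\|f\|_{-1}^2-2\mathcal E(g)-\|r\|^2.$$

Formula (2) for the chain $P$ gives $v_P(f)=2\mathcal E(g)-\|f\|^2$. Together these give (5). ∎

By (6), the choice $h=g$ minimizes $\|f-Ah\|_{-1}$. This lets us bound $v_R$ without knowing $g$.

**Corollary 1** *For every function $h$ on $\mathcal W$,*

$$v_R(f)\le2\|f-Ah\|_{-1}^2\le\frac2\gamma\operatorname{Var}(f-Ah). \tag{7}$$

*If $K$ has no negative eigenvalues, then $v_R(f)\le2v(f-Ah)$ for every such $h$.*

So for these chains the ratio estimator is, without tuning, within a factor of two of the best control variate of the form $\mathbf E^X(h(W')-h(W))$.

### 2.3 Two variations

**Example 1** *(Counting transitions.)* Replace (3) by the observed proportion of steps from $w$ that go to $w'$. If the run is closed up by setting $W_{N+1}=W_1$, each value is entered as often as it is left. The stationary vector of the resulting matrix is then exactly the histogram. Omitting the closing step changes the matrix and its stationary vector by $O(1/N)$. So this version has asymptotic variance $v_H$. This explains the observation of [11], recorded in [19], that counting transitions gave no improvement.

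**Example 2** *(Unweighted least squares.)* The reconciliation of [11] described in [19] gives every edge the same weight. Take the random walk on the path $a,c,b,a^*$, with successive edge weights $1,1,\epsilon$ and holding probability $1/2$. Put

$$\omega(a)=\omega(a^*)=0,\qquad\omega(b)=1,\qquad\omega(c)=2.$$

The graph of $(W,W')$ is a triangle, and only row 0 of $\hat P$ is random. Least squares spreads the discrepancy equally over the three edges. Its estimate of $\log(p(2)/p(1))$ is therefore

$$\text{constant}-\tfrac13\log(N_{a^*}/N_a),$$

where $N_x$ counts visits to $x$.

The linearization of $\log(N_{a^*}/N_a)$ is the average of $1_{a^*}/\pi(a^*)-1_a/\pi(a)$. The chain has no negative eigenvalues, so the estimate has asymptotic variance at least $1/(9\pi(a^*))\ge4/(9\epsilon)$. As $\epsilon\to0$, the quantities $\gamma$, $p(1)$ and $p(2)$ stay bounded below. Hence the histogram, and by Theorem 1 also $\hat p$, estimates the same quantity with bounded asymptotic variance.

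## 3 First examples

Any approximate solution of $Ah=f$ can be used in (7). Stein's equation supplies one.

### 3.1 Pairs that give a normal approximation

Suppose $W$ is real, with mean zero and variance one. Put $\Delta=W'-W$, $\lambda=\frac12\mathbf E\Delta^2$, and

$$\delta=\Big\|W+\frac{\mathbf E^X\Delta}{\lambda}\Big\|+\Big\|1-\frac{\mathbf E^X\Delta^2}{2\lambda}\Big\|+\Big\|\frac{\mathbf E^X|\Delta|^3}{\lambda}\Big\|.$$

These are the usual three error terms of the method of exchangeable pairs, conditioned on $X$ and measured in $L^2$.

**Theorem 2** *If $f$ has Lipschitz constant at most one, then*

$$v_R(f)\le\frac{8\delta^2}{\gamma},\qquad v_H(f)\ge\frac{2(\operatorname{Var}f(W))^2}{\lambda}-\operatorname{Var}f(W).$$

**Remark.** If $\lambda$ is small, $\gamma$ is comparable to $\lambda$, and $\operatorname{Var}f(W)$ is bounded below, then $v_R/v_H=O(\delta^2)$.

**Proof of Theorem 2**

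Let $Z$ be standard normal. The equation $\varphi'(w)-w\varphi(w)=f(w)-\mathbf Ef(Z)$ has a solution with $|\varphi|\le2$, $|\varphi'|\le1$ and $|\varphi''|\le2$; see [6, Lemma 2.4]. Let $h'=-\varphi/\lambda$. Taylor's formula gives

$$f-\mathbf Ef(Z)-Ah=\varphi'(W)\Big(1-\frac{\mathbf E^X\Delta^2}{2\lambda}\Big)-\varphi(W)\Big(W+\frac{\mathbf E^X\Delta}{\lambda}\Big)+R,$$

with $|R|\le\mathbf E^X|\Delta|^3/(3\lambda)$. The norm of the right side is at most $2\delta$, and (7) gives the first bound. For the second, take $u=f$ in (1) and use $\mathcal E(f)\le\lambda$. ∎

**Example 3** *(Poisson-binomial trials.)* Let $S=\sum_{i\le d}X_{(i)}$ be a sum of independent Bernoulli$(\theta_i)$ variables, with variance $\sigma^2\ge1$. Let $K$ resample a uniformly chosen coordinate, and let $W=(S-\mathbf ES)/\sigma$. Then $\lambda=\gamma=1/d$, and the first term of $\delta$ vanishes. Also

$$\frac{\mathbf E^X\Delta^2}{2\lambda}=\frac1{2\sigma^2}\sum_i\big(\theta_i+(1-2\theta_i)X_{(i)}\big)$$

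has mean one and standard deviation at most $1/(2\sigma)$. Since $|\Delta|^3=\Delta^2/\sigma$, we get $\delta\le7/(2\sigma)$. Thus $v_R(f)\le98d/\sigma^2$, while $v_H(f)$ is of order $d$. For the mean, $v_R(W)=0$.

**Example 4** *(Random permutations.)* Let $S=\sum_{i\le n}a_{i,X(i)}$ for a uniform permutation $X$. Assume that $|a_{ij}|\le1$, that rows and columns sum to zero, and that $\sigma^2=\operatorname{Var}S\ge cn$. Let $K$ apply a uniformly chosen transposition, and put $W=S/\sigma$. Then $\mathbf E^X\Delta=-\lambda W$ with $\lambda=2/(n-1)$, and $\gamma=\lambda$ by [9].

A transposition changes $\mathbf E^X(S'-S)^2$ by $O(1/n)$. The spectral gap then bounds the variance of this quantity by $O(1/n)$. Together with $|\Delta|\le4/\sigma$, this gives $\delta^2=O(1/n)$. Hence $v_R(f)=O(1)$, while $v_H(f)$ is of order $n$. Up to a constant, each transposition is worth an independent permutation.

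### 3.2 The Ising model of large degree

On a $d$-regular graph with $n$ vertices, let

$$\pi(x)\propto\exp\Big(\beta\sum_{\{u,v\}\text{ an edge}}x_ux_v\Big),\qquad x_v=\pm1, \tag{8}$$

and let $M=\sum_vx_v$. The *heat-bath chain* resamples a uniformly chosen spin from its conditional distribution. It is an average of orthogonal projections, so $0\le A\le I$.

**Proposition 2** *Take $W=M$ and the heat-bath chain, with $\theta=\beta d\in[0,1)$. Then $v_R(M)/v_H(M)\le C/d^2$, where $C$ depends only on $\theta$.*

**Proof.** Path coupling gives $\gamma\ge(1-\theta)/n$; see [15, Chapters 13 and 15]. Thus $\operatorname{Var}F\le C\sum_u\mathbf E(\nabla_uF)^2$, where $\nabla_u$ is the change caused by flipping spin $u$. Let $y_v=\beta\sum_{u\sim v}x_u$. Applying this inequality to $y_v$ and then to $y_v^2$ gives $\mathbf Ey_v^4\le C/d^2$.

We have $nAM=(1-\theta)M+R$, with $R=\sum_v(y_v-\tanh y_v)$. Since

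$$|\nabla_uR|\le2\beta\sum_{v\sim u}(|y_v|+2\beta)^2,$$

it follows that $\operatorname{Var}R\le Cn/d^2$. Taking $h=nM/(1-\theta)$ in (7) gives $v_R(M)\le Cn^2/d^2$. On the other hand, $\operatorname{Var}M\ge n$ and $\mathcal E(M)\le2$. So $v_H(M)\ge\|M\|_{-1}^2\ge n^2/2$. ∎

## 4 The critical Ising model in the plane

Now take (8) on the $L\times L$ torus, with $L$ even and $\beta=\frac12\log(1+\sqrt2)$. Let $K$ be the heat-bath chain and let $W=M$. The graph of the pair is a path, so no reconciliation is needed. Put

$$n=L^2,\qquad s=L^{15/8}.$$

Throughout, $L$ is sufficiently large. The positive constants $c,C$ do not depend on $L$ and may change from line to line.

**Theorem 3**

*(a) The spectral gap of the projected chain lies between $cL^{-15/4}$ and $CL^{-15/4}$. For all functions $f,h$ of $M$ with $\mathbf Ef=0$,*

$$v(f-Ah)\ge v_H(f)-CL^{15/4}\operatorname{Var}f.$$

*In particular, this lower bound holds for $v_R(f)$.*

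*In (b) and (c), fix a nonconstant polynomial, a nonconstant Lipschitz function, or the indicator of a half-line, and call it $F$. Let $f=F(M/s)-\mathbf EF(M/s)$. Constants may depend on $F$.*

*(b) We have $v_H(f)\ge cL^4$, and*

$$1-CL^{-1/4}\le\frac{v_R(f)}{v_H(f)}\le1.$$

*(c) Keep the heat-bath probabilities in (3), but draw the $X_i$ from any irreducible chain that is reversible with respect to $\pi$ and has no negative eigenvalues. Then the ratio estimate has asymptotic variance at least $cL^{7/4}$. For independent samples, the histogram estimate has asymptotic variance at most $C$.*

**Remark.** Part (a) also covers the control variate $\mathbf E^X(W'-W)$ of [19, Section 4], with any coefficient. Part (c) covers the Swendsen–Wang sampler.

The proof has two parts. Sections 4.1 and 4.2 show that the law of $M$ has no bottleneck. Section 4.3 constructs a function close to $M$ that moves much more slowly than any function of $M$.

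### 4.1 Clusters

We use the random-cluster representation, with its domain Markov property, FKG inequality and comparison of boundary conditions [14]. Given the clusters, the spins are obtained by giving each cluster an independent fair sign.

Let $\Lambda_R=[-R,R]^2$. We need two standard facts about the critical model, from the crossing and one-arm estimates of Duminil-Copin, Hongler and Nolin [10].

* **Circuits.** Condition in any way on the edges outside the annulus $\Lambda_{2R}\setminus\Lambda_R$. With probability at least $c$, the annulus contains an open circuit around $\Lambda_R$. With probability at least $c$, no open path crosses it.
* **Arms.** The probability of an open path from $0$ to $\partial\Lambda_R$ is at most $CR^{-1/8}$ under any boundary condition on $\Lambda_R$. It is at least $cR^{-1/8}$ under any boundary condition on $\Lambda_{2R}$.

The upper bound, used in two disjoint boxes, gives $\mathbf Ex_ux_v\le C(1+|u-v|)^{-1/4}$. Hence, for a rectangle $B$ in the torus with sides at most $R$,

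$$\mathbf EM_B^2\le CR^{15/4},\qquad M_B=\sum_{v\in B}x_v. \tag{9}$$

In particular, $\operatorname{Var}M\le Cs^2$.

**Lemma 1** *There are constants $D,c>0$ such that, for $1\le a\le cs$, the following holds with probability at least $1-\exp(-c(s/a)^{16/15})$. There are at least $c(s/a)^{16/15}$ clusters with size in $[a/D,a]$.*

**Proof.** Work in $\Lambda_{7R}$ with any boundary condition. Let $U$ count the sites of $\Lambda_R$ joined to $\partial\Lambda_{2R}$. Let $V$ count the ordered pairs $u,v\in\Lambda_{4R}$ such that both sites are joined to distance $\lfloor|u-v|_\infty/3\rfloor$. The arm bounds give

$$\mathbf EU\ge cR^{15/8},\qquad \mathbf EV\le CR^{15/4}.$$

Also $U^2\le V$, and every cluster inside $\Lambda_{4R}$ has size at most $\sqrt V$.

By the second moment method, $U\ge c_1R^{15/8}$ with probability at least $c$. By FKG, we may also require an open circuit in $\Lambda_{2R}\setminus\Lambda_R$. This joins the $U$ sites into one cluster. Conditionally on the edges of $\Lambda_{2R}$, with probability at least $c$ no open path crosses $\Lambda_{4R}\setminus\Lambda_{2R}$. Finally, discard the event $V>C_1^2R^{15/4}$, with $C_1$ large. We conclude that, with probability at least $c$, an entire cluster lies inside $\Lambda_{4R}$ and has size in $[c_1R^{15/8},C_1R^{15/8}]$.

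If $a\ge C_1$, take $R=\lfloor(a/C_1)^{8/15}\rfloor$. The torus contains at least $c(s/a)^{16/15}$ disjoint translates of $\Lambda_{7R}$. Revealing them in turn shows that the number of successes dominates a binomial variable, and the lemma follows.

If $a<C_1$, use single sites. Each even site is isolated with probability at least $e^{-8\beta}$, given all edges not incident to it. Take $D\ge C_1$. ∎

Put $\psi(t)=\log\mathbf Ee^{tM}$. The GHS inequality [13] says that $\psi'$ is concave on $[0,\infty)$. It holds with plus boundary conditions as well. The next argument is that of [4].

**Lemma 2** *For $t\ge1/s$, we have $\psi(t)\le C(ts)^{16/15}$.*

**Proof.** Since $s^{16/15}=n$, this is trivial for $t\ge1$. Otherwise let $R=\lceil t^{-8/15}\rceil$, and draw a grid with spacings between $R$ and $2R$. By FKG, setting the spins on the grid to $+1$ increases $\mathbf Ee^{tM}$. The cells then become independent, with plus boundary conditions.

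Let $d_u$ be the distance from $u$ to the grid. The arm bound gives

$$\mathbf E^+x_u\le Cd_u^{-1/8},\qquad \mathbf E^+x_ux_v\le C\big(d_u^{-1/4}+d_v^{-1/4}+(1+|u-v|)^{-1/4}\big).$$

So for each cell $B$, GHS gives

$$\log\mathbf E^+e^{tM_B}\le t\mathbf E^+M_B+\tfrac12t^2\mathbf E^+M_B^2\le C(tR^{15/8}+t^2R^{15/4})\le C.$$

There are at most $n/R^2$ cells. The grid itself contributes at most $2tn/R\le Cn/R^2$. Thus $\psi(t)\le Cn/R^2\le C(ts)^{16/15}$. ∎

### 4.2 The distribution of the magnetization

**Proposition 3** *For every even $m$ with $0\le m\le n$,*

$$\mathbf P(M\ge m)\le Cs\,p(m). \tag{10}$$

*Also, for each fixed $a>0$ there is $c_a>0$ such that $p(m)\ge c_a/s$ for all even $m$ with $|m|\le as$.*

**Proof.** Put $\delta_0=e^{-8\beta}/2$. Counting single spin flips gives

$$(n+m+2)\,p(m+2)\le e^{8\beta}(n-m)\,p(m).$$

So $p(m+2)\le p(m)/2$ when $m\ge(1-\delta_0)n$, and (10) follows in that range.

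For smaller $m$, choose $t\ge0$ with $\psi'(t)=m$. Let $\mathbf P_t$ be the joint law of spins and clusters, tilted by $e^{tM}$. Then

$$p(m)=e^{\psi(t)-tm}\mathbf P_t(M=m)\ge\mathbf P(M\ge m)\,\mathbf P_t(M=m). \tag{11}$$

It therefore suffices to prove

$$\mathbf P_t(M=m)\ge c/s. \tag{12}$$

Let $\epsilon>0$ be a small constant, to be fixed below. Until then, $c$ and $C$ do not depend on $\epsilon$.

*The case $t\le\epsilon$.* Put

$$\bar t=\max(t,1/s),\qquad y=(\bar ts)^{16/15}\ge1,\qquad \Sigma=\sqrt y/\bar t\le s.$$

If $t\ge1/s$, GHS and convexity give $\psi''(t)\le\psi'(t)/t\le\psi(2t)/t^2$. If $t<1/s$, GHS gives $\psi''(t)\le\psi''(0)$. By Lemma 2 and (9), in both cases

$$\operatorname{Var}_tM\le C\Sigma^2. \tag{13}$$

Let $b\ge1$ be the largest power of two not exceeding $\epsilon/\bar t$, and put $\nu=(s/b)^{16/15}$. Then $\nu$ is comparable to $\epsilon^{-16/15}y$. Call a cluster configuration *good* if the conclusion of Lemma 1 holds for $a=1,2,4,\dots,b$. By Lemmas 1 and 2 and the Cauchy–Schwarz inequality,

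$$\mathbf P_t(\text{not good})\le\big(2e^{-c\nu}e^{\psi(2t)}\big)^{1/2}\le\big(2e^{-c\nu+Cy}\big)^{1/2}\le\tfrac14$$

when $\epsilon$ is small.

Let $a_1,a_2,\dots$ be the sizes of the clusters of size at most $b$. Write $M=S+S^*$, where $S$ is their contribution. Put

$$\sigma^2=\sum_ia_i^2,\qquad \kappa(\eta)=\sum_i\log\cosh(\eta a_i),\qquad z=m-S^*-\kappa'(t).$$

Under $\mathbf P_t$, the cluster signs are independent given the clusters, and $S$ has conditional mean $\kappa'(t)$. For $|\eta|\le2/b$ we have $c\sigma^2\le\kappa''(\eta)\le\sigma^2$. Both $\mathbf E_tz^2$ and $\mathbf E_t\kappa''(t)$ are at most $\operatorname{Var}_tM$. So (13) shows that, with $\mathbf P_t$-probability at least $1/2$, the configuration is good and

$$|z|\le C\Sigma,\qquad\sigma\le C\Sigma.$$

For every good configuration,

$$\sigma^2\ge c\nu b^2\ge c\epsilon^{14/15}\Sigma^2. \tag{14}$$

Fix clusters and a value of $S^*$ with these properties. Since $b\le\epsilon\Sigma$, we have $b|z|/\sigma^2\le C\epsilon^{1/15}$. For small $\epsilon$ there is therefore an $\eta$ with

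$$\kappa'(\eta)=m-S^*,\qquad|\eta-t|\le C|z|/\sigma^2\le1/b.$$

Let $\mathbf Q_\eta$ be the law of the signs of the small clusters under the tilt $e^{\eta S}$. Convexity of $\kappa$ gives

$$\begin{aligned}\mathbf Q_t(S=m-S^*)&\ge e^{-(\eta-t)z}\,\mathbf Q_\eta(S=m-S^*)\\&\ge e^{-C\epsilon^{-14/15}}\,\mathbf Q_\eta(S=m-S^*).\end{aligned} \tag{15}$$

Under $\mathbf Q_\eta$, the variable $S+S^*-m$ is an even integer with mean zero and variance $\tau^2=\kappa''(\eta)$. Let $\chi$ be its characteristic function. Then

$$\mathbf Q_\eta(S=m-S^*)=\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(\theta)\,d\theta,\qquad|\chi(\theta)|\le\exp\Big(-c\sum_i\sin^2(a_i\theta)\Big).$$

For $|\theta|\le1/b$, this gives $|\chi(\theta)|\le e^{-c\tau^2\theta^2}$. By (14), $b/\tau\le C\nu^{-1/2}$. Lindeberg's theorem and dominated convergence now show that

$$\tau\int_{-1/b}^{1/b}\chi(\theta)\,d\theta\longrightarrow\sqrt{2\pi}$$

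as $\epsilon\to0$, uniformly in the remaining data.

For $1/b\le|\theta|\le\pi/2$, choose a power of two $a\in[1,b]$ with $1/2\le a|\theta|\le\pi/2$. At least $c\nu b|\theta|$ clusters have size in $[a/D,a]$, so $|\chi(\theta)|\le e^{-c\nu b|\theta|}$. Since $\tau\le C\Sigma\le C\nu b$, this range contributes at most $Ce^{-c\nu}/\tau$ to the integral.

Now fix $\epsilon$ small enough. We obtain $\mathbf Q_\eta(S=m-S^*)\ge c/\tau\ge c/s$, and (15) gives (12).

*The case $t>\epsilon$.* Since $n\tanh(t-4\beta)\le\psi'(t)\le(1-\delta_0)n$, we have $t\le C$. GHS gives $\operatorname{Var}_tM\le n/\epsilon$. Condition on the spins at even sites. With probability at least $1/2$, the conditional mean of $M$ is within $C\sqrt n$ of $m$. The other $n/2$ spins are conditionally independent, with probabilities bounded away from zero and one. The local limit theorem for Bernoulli sums gives $\mathbf P_t(M=m)\ge c/\sqrt n\ge c/s$. This completes the proof of (12) and (10).

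*The last assertion.* For $1/s\le t\le\epsilon$, the bound (14) holds with $\mathbf P_t$-probability at least $3/4$. So

$$\psi'(t)\ge\mathbf E_t\kappa'(t)\ge ct\Sigma^2=cs(ts)^{1/15}.$$

Since $\psi'$ is increasing, $0\le m\le as$ forces $t\le C_a/s$. Then (11) and (12) give $p(m)\ge ce^{-tm}/s\ge c_a/s$. Negative $m$ follow by symmetry. ∎

### 4.3 A slow approximation to the magnetization

**Proposition 4** *For each integer $1\le k\le L/6$ there is a function $M_k$ on $\mathcal X$ with*

$$\|M-M_k\|^2\le Cnk^{7/4},\qquad\mathcal E(M_k)\le Ck^{-1/4}.$$

**Proof.** Let $E_v$ be the projection that resamples spin $v$. Projections at nonadjacent sites commute. Let $\Pi_0$ and $\Pi_1$ be their products over the even and the odd sites. On the space $\mathcal H$ of functions of the odd spins, $T=\Pi_0\Pi_1$ is self-adjoint, and $0\le T\le I$.

We first compare Dirichlet forms, as in [2]. We claim that

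$$n\,\mathcal E(Tu)\le16\langle u,(I-T)u\rangle,\qquad u\in\mathcal H. \tag{16}$$

List the even sites as $v_1,\dots,v_{n/2}$. Put $u_0=\Pi_1u$ and $u_j=E_{v_j}u_{j-1}$, so that $u_{n/2}=Tu$. For even $v$, we have $(I-E_v)Tu=0$. For odd $v$, the norm $\|(I-E_v)u_j\|$ is zero at $j=0$. It increases by at most $\|u_j-u_{j-1}\|$ when $v_j$ is adjacent to $v$, and does not increase otherwise. Each site has four neighbors, so

$$n\,\mathcal E(Tu)=\sum_v\|(I-E_v)Tu\|^2\le16\sum_j\|u_j-u_{j-1}\|^2=16\big(\|u_0\|^2-\|Tu\|^2\big).$$

The last difference equals $\langle u,(T-T^2)u\rangle$, which proves (16).

Next put $y_v=\Pi_0x_v$ and $Y=\sum_vy_v$. We claim that every polynomial $q$ of degree at most $2k$ with $q(1)=0$ satisfies

$$|\langle Y,q(T)Y\rangle|\le Cnk^{7/4}\max_{[0,1]}|q|. \tag{17}$$

For $u,u'\in\mathcal H$,

$$\langle u,(I-T)u'\rangle=\mathbf E\operatorname{Cov}(u,u'\mid\text{even spins}).$$

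This vanishes if $u$ and $u'$ depend on disjoint sets of odd spins, since those spins are conditionally independent. The function $y_v$ depends only on spins within distance one of $v$, and each application of $T$ increases that distance by at most two. Factoring $1-z$ out of $q(z)$, we find that

$$\langle y_v,q(T)y_{v'}\rangle=0\quad\text{when }\operatorname{dist}(v,v')>4k.$$

Divide the torus into rectangles with sides between $6k$ and $12k$, and put $Y_B=\Pi_0M_B$ for each rectangle $B$. Only equal or touching rectangles contribute to $\langle Y,q(T)Y\rangle$. So its absolute value is at most $9\max|q|\sum_B\|Y_B\|^2$. By (9), $\|Y_B\|^2\le Ck^{15/4}$, and there are at most $n/k^2$ rectangles. This proves (17).

Define a polynomial $Q$ of degree $k-1$ by

$$Q(\cos^2\varphi)=\frac{\sin((2k-1)\varphi)}{(2k-1)\sin\varphi}.$$

Then $Q(1)=1$, and on $[0,1]$ we have $|Q|\le1$ and $(1-z)Q(z)^2\le k^{-2}$. Put $M_k=TQ(T)Y$.

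Taking $q=(1-zQ)^2$ in (17) gives $\|Y-M_k\|^2\le Cnk^{7/4}$. Also $\|M-Y\|^2=\mathbf E\operatorname{Var}(M\mid\text{odd spins})\le n$. This proves the first bound. Taking $q=(1-z)Q^2$ in (17) and using (16) gives $n\,\mathcal E(M_k)\le Cnk^{7/4}k^{-2}$, which is the second. ∎

### 4.4 Proof of Theorem 3

*Part (a).* For even $m\ge2$, put $c_m=p(m)P(m,m-2)$. At least half the spins are then positive, so $P(m,m-2)\ge c$. By (10), $\mathbf P(M\ge m)\le Cs\,c_m$. Reversibility gives $c_m\le\min(p(m),p(m-2))$.

For $h$ with $h(0)=0$, summation by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbf E[h^2;M>0]&=\sum_{m\ge2}\big(h(m)^2-h(m-2)^2\big)\mathbf P(M\ge m)\\&\le Cs\sum_{m\ge2}c_m|h(m)-h(m-2)|\big(|h(m)|+|h(m-2)|\big)\\&\le Cs\,\mathcal E(h)^{1/2}\,\mathbf E[h^2;M>0]^{1/2}.\end{aligned}$$

The same holds for $M<0$. Thus $\operatorname{Var}h\le Cs^2\mathcal E(h)$ for every function of $M$, and the gap of $P$ is at least $c/s^2$. The test function $M$ gives the matching upper bound, since $\mathcal E(M)\le2$ and, by Proposition 3, $\operatorname{Var}M\ge cs^2$.

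It follows that the solution of $(I-P)g=f$ satisfies

$$\mathcal E(g)\le Cs^2\|f\|^2. \tag{18}$$

Because $0\le A\le I$, we have $\|f-Ah\|^2\le3\|f\|^2+\frac32\mathcal E(h)$. Also $\langle f,h\rangle=\langle Ag,h\rangle\le(\mathcal E(g)\mathcal E(h))^{1/2}$. By (2) and (6),

$$\begin{aligned}v(f-Ah)&\ge v_H(f)-2\|f\|^2-4\big(\mathcal E(g)\mathcal E(h)\big)^{1/2}+\tfrac12\mathcal E(h)\\&\ge v_H(f)-2\|f\|^2-8\mathcal E(g).\end{aligned}$$

Now use (18).

*Part (b).* Lemma 2 at $t=1/s$ and symmetry bound all moments of $M/s$. So $\|f\|\le C$.

Choose a Lipschitz function $G$ as follows. If $F$ is Lipschitz, take $G=F$. If $F$ is a polynomial, truncate it at $\pm(|F(0)|+1)$. If $F$ is the indicator of a half-line, take $G(y)=\pm y$, monotone in the same direction as $F$. In each case

$$(F(y)-F(y'))(G(y)-G(y'))$$

is nonnegative everywhere, and is bounded away from zero on some product of two intervals. Applying Proposition 3 to two independent copies of $M$ gives

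$$\langle f,G(M/s)\rangle\ge c_2>0. \tag{19}$$

Put $G_k=G(M_k/s)$. By Proposition 4,

$$\|G(M/s)-G_k\|\le C(k/L)^{7/8},\qquad\mathcal E(G_k)\le Cs^{-2}k^{-1/4}. \tag{20}$$

Take $k=\lfloor\alpha L\rfloor$, with $\alpha$ a sufficiently small constant. Then $\langle f,G_k\rangle\ge c_2/2$. By (1),

$$v_H(f)\ge\|f\|_{-1}^2\ge\frac{\langle f,G_k\rangle^2}{\mathcal E(G_k)}\ge cs^2L^{1/4}=cL^4.$$

The bounds on $v_R/v_H$ follow from part (a) and Theorem 1.

*Part (c).* By Proposition 1, and (2) applied to the sampler, the asymptotic variance is at least $\|r\|^2$. Since $r$ is orthogonal to $f$, this equals $\|Ag\|^2-\|f\|^2$.

This time take $k$ to be a large constant. By (18) and (20),

$$|\langle Ag,G_k\rangle|\le\big(\mathcal E(g)\mathcal E(G_k)\big)^{1/2}\le Ck^{-1/8}\le c_2/2.$$

By (19), $\langle Ag,G(M/s)\rangle=\langle f,G(M/s)\rangle\ge c_2$. Therefore

$$c_2/2\le\langle Ag,G(M/s)-G_k\rangle\le C\|Ag\|\,L^{-7/8}.$$

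So $\|r\|^2\ge cL^{7/4}$. For independent samples, the histogram estimate has asymptotic variance $\|f\|^2\le C$. ∎
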